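\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\BL}{\operatorname{BL}}
\newcommand{\Nd}{\operatorname{N}}
\newcommand{\Mb}{\operatorname{M}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\peak}{\operatorname{peak}}
\newcommand{\score}{\operatorname{sc}}

\title{Mistake Trees Do Not Determine Regret under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a class with $C$ labels, the Littlestone dimension determines the optimal regret under bandit feedback up to a factor of $\tilde O(\sqrt C)$. \citet{DH13} and \citet{RRSMT24} asked for a tighter characterization. We show that no dimension defined through shattered trees or version spaces can give one: two classes can shatter exactly the same trees while their optimal regrets differ by a factor of $\Omega(\sqrt{C/\log C})$. The same holds for adversarial contextual bandits with arbitrary rewards. We also show that a batch parameter, the Natarajan dimension $N$, controls how much harder agnostic bandit learning is than realizable bandit learning. Every class with optimal randomized bandit mistake bound $M$ admits regret $\tilde O(N^2\sqrt{MT})$, up to a lower-order term, and a polynomial dependence on $N$ is necessary. In particular, for classes of bounded Natarajan dimension the regret grows at most like the square root of the Bandit Littlestone dimension times the horizon, up to logarithms.
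\end{abstract}

\section{Introduction}

Online multiclass classification is played over $T$ rounds on a stream $(x_1,y_1),\dots,(x_T,y_T)$ that an adversary fixes in advance. In round $t$ the learner sees $x_t$ and guesses a label $\hat y_t$. Its regret is the number of mistakes it makes in excess of the best hypothesis in a class $\Hcal\subseteq\Ycal^\Xcal$. With \emph{full information} the learner is then shown $y_t$. With \emph{bandit feedback} it is told only whether the guess was right \citep{KST08}. We write $R_T(\Hcal)$ for the optimal expected regret under bandit feedback.

With full information, one combinatorial object determines the optimal rates. The optimal mistake bound on realizable streams is the Littlestone dimension $\Ld(\Hcal)$, the depth of the deepest binary mistake tree that $\Hcal$ shatters \citep{Lit88,DSBS11}. The optimal regret is $\Theta(\sqrt{\Ld(\Hcal)T})$ for every label space \citep{BPS09,ABDMNY21,HMRST23,AB26}.

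The theory of bandit feedback has been built on the same plan. \citet{DSBS11} defined the Bandit Littlestone dimension $\BL(\Hcal)$ through another kind of tree and showed that it equals the optimal deterministic mistake bound. \citet{FHMM24} studied the optimal mistake bound of randomized learners, which we denote by $\Mb(\Hcal)$, and showed that it can be much smaller. \citet{RRSMT24} proved that sublinear regret is possible exactly when $\BL(\Hcal)<\infty$. Writing $C_\Hcal=\sup_x|\{h(x):h\in\Hcal\}|$, their work and that of \citet{DH13} give, for $T\ge\Ld(\Hcal)$,
\begin{equation}\label{eq:sandwich}
\Omega\Big(\sqrt{\Ld(\Hcal)T}\Big)\le R_T(\Hcal)\le O\Big(\sqrt{C_\Hcal\Ld(\Hcal)T\log(C_\Hcal T)}\Big).
\end{equation}
\citet{ECKMM24a} added the bound $\tilde O(|\Hcal|+\sqrt T)$ and found the worst-case rate among classes of a given cardinality.

The two sides of \eqref{eq:sandwich} differ by $\tilde O(\sqrt{C_\Hcal})$. \citet{DH13} asked for a tighter characterization. \citet{RRSMT24} asked whether a gap is unavoidable, and whether a dimension for randomized realizable learning would lead to better agnostic bounds.

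Our first result is that the gap is unavoidable for every dimension of the usual kind. Call a parameter a \emph{tree dimension} if it depends only on how instances successively split the version space (Definition~\ref{def:tree}). Examples are the Littlestone, Bandit Littlestone, Sequential Graph, List Littlestone and Randomized Littlestone dimensions, the numbers $C_\Hcal$ and $|\Hcal|$, and any function of all of these and $T$.

\begin{theorem}\label{thm:nodim}
Let $C\ge5$ and $T\ge C^{15}$. If a tree dimension $D$ satisfies $D(\Hcal)\le R_T(\Hcal)\le\kappa D(\Hcal)$ for every finite class with $C$ labels, then
\[
\kappa=\Omega\big(\sqrt{C/\log C}\big).
\]
The same conclusion holds if several labels may be correct in a round, and if the labels carry arbitrary rewards in $[0,1]$.
\end{theorem}

By \eqref{eq:sandwich}, Theorem~\ref{thm:nodim} is sharp up to logarithmic factors. In the worst case, no tree dimension predicts bandit regret substantially better than the ordinary Littlestone dimension does.

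A tree records which instances are available after each history of labels. It does not record how many labelings can coexist on one fixed stream. That number is governed by the Natarajan dimension $\Nd(\Hcal)$, which plays no role in the full-information rates. Our second result shows that a bandit learner can exploit it.

\begin{theorem}\label{thm:upper}
For every $\Hcal\subseteq\Ycal^\Xcal$ and $T\ge2$,
\[
R_T(\Hcal)=O\Big(\big(\Nd(\Hcal)^2\sqrt{\Mb(\Hcal)\,T}+\Nd(\Hcal)\,C_\Hcal\Ld(\Hcal)\big)\log^{11}T\Big).
\]
\end{theorem}

Since $\Mb(\Hcal)\le\BL(\Hcal)$, a class of bounded Natarajan dimension has regret $\tilde O(\sqrt{\BL(\Hcal)T})$ once $T\ge C_\Hcal^2\Ld(\Hcal)$. For these classes, this removes the factor $\sqrt{\Ld(\Hcal)}$ from the bound $\tilde O(\sqrt{\Ld(\Hcal)\BL(\Hcal)T})$ of \citet{RRSMT24}. The term $\sqrt{\Mb(\Hcal)T}$ cannot be improved in general, as binary thresholds on a finite chain show. Our third result gives explicit classes at both ends of \eqref{eq:sandwich}, over an exponentially long range of horizons.

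\begin{theorem}\label{thm:pair}
For all integers $4\le K\le d$ there are finite classes $\Hcal_{\rm easy}$ and $\Hcal_{\rm hard}$ with $K+1$ labels on which all tree dimensions agree. Both have $d\le\Ld\le2d$ and $\Mb\le5d$, and for $K^3d\le T\le2^{d/8}$,
\[
R_T(\Hcal_{\rm easy})=O\big(\sqrt{dT}\log^{11}T\big),\qquad
R_T(\Hcal_{\rm hard})\ge\frac1{600}\sqrt{\frac{KdT}{\ln K}}.
\]
Moreover $\Nd(\Hcal_{\rm hard})=d$, and $\Hcal_{\rm easy}$ can be chosen with Natarajan dimension either $1$ or $d$.
\end{theorem}

With $K=d$, the hard class has regret $\tilde\Omega(\sqrt{\Nd\cdot\Mb\cdot T})$, so a polynomial dependence on $\Nd(\Hcal)$ in Theorem~\ref{thm:upper} is necessary. The last sentence shows that adding the Natarajan dimension to the tree dimensions still does not yield a characterization. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and Theorems~\ref{thm:nodim} and~\ref{thm:pair} in Section~\ref{sec:lower}.

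Earlier impossibility results for dimensions \citep{BHMSY19,LB24,BPDS25} concern other learning problems and other notions of dimension. In our problem a tree dimension does characterize learnability, and only the rate escapes it. Our learner borrows several ideas. Shrinking lists of labels in stages appears in the realizable PAC learner of \citet{HMMS26}. Repeatedly improving on a baseline against an oblivious adversary is used in memory-bounded prediction \citep{PZ23,PR23}. That a single correct label permits low-variance exploration is used by \citet{ECKMM24a,ECKMM24b}, and our lower bound follows \citet{ECKMM24a} in using a default label to make exploration costly.

\section{Preliminaries}

The label space $\Ycal$ may be infinite. We write $[n]=\{1,\dots,n\}$ and $\Hcal(x)=\{h(x):h\in\Hcal\}$. For $V\subseteq\Hcal$ and $S\subseteq\Ycal$, let $V[x\in S]=\{h\in V:h(x)\in S\}$. All constants hidden by $O$ and $\Omega$ are absolute.

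\subsection{Online Learning}

A bandit learner chooses $\hat y_t$, possibly at random, from $x_1,\dots,x_t$ and the earlier bits $\one\{\hat y_s=y_s\}$. The optimal regret is
\[
R_T(\Hcal)=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{h\in\Hcal}\ \E\sum_{t=1}^T\big(\one\{h(x_t)=y_t\}-\one\{\hat y_t=y_t\}\big).
\]
The adversary is thus oblivious, as in \citet{RRSMT24}. In the variant with rewards, $\one\{a=y_t\}$ is replaced throughout by $g_t(a)$, for a fixed sequence $g_t:\Ycal\to[0,1]$. Binary rewards describe the case of several correct labels.

A stream is realizable if some $h\in\Hcal$ has $h(x_t)=y_t$ for all $t$. We define $\Mb(\Hcal)$ as the infimum, over bandit learners, of the largest expected number of mistakes on a finite realizable stream.

The Natarajan dimension $\Nd(\Hcal)$ is the largest $n$ for which there are instances $x_1,\dots,x_n$ and two-element sets $Y_1,\dots,Y_n\subseteq\Ycal$ such that $\Hcal$ realizes every labeling in $Y_1\times\dots\times Y_n$. Renaming the elements of each $\Hcal(x)$ separately does not change it, which gives the following form of Natarajan's lemma.

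\begin{lemma}[\citealp{Nat89}; {\citealp[Lemma 29.4]{SB14}}]\label{lem:nat}
On any $T$ instances, $\Hcal$ realizes at most $(TC_\Hcal^2)^{\Nd(\Hcal)}$ labelings.
\end{lemma}

We use two standard inequalities. Let $X_1,X_2,\dots\in[-1,1]$ be adapted to a filtration, and let $\E_s$ denote expectation given the past. By $e^x\le1+x+x^2$ and Ville's inequality, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:mart}
\sum_{s\le t}X_s\le\sum_{s\le t}\big(\E_sX_s+\E_sX_s^2\big)+\Lambda\qquad\text{for all }t.
\end{equation}
Next, run EXP4 \citep{ACFS02} without mixing for $J$ rounds, with prior $\nu$ and learning rate $\eta$, on experts that recommend at most $r$ distinct labels per round. Its expected regret to any fixed mixture $\nu'$ of experts is at most
\begin{equation}\label{eq:exp4}
\mathrm{KL}(\nu'\|\nu)/\eta+\eta rJ/2 .
\end{equation}
This is the second-order bound for exponential weights applied to importance-weighted losses, whose weighted second moment is at most $r$ per round \citep[see][Theorem 4.2]{BC12}.

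\subsection{Tree Dimensions}

A \emph{template} is a rooted tree of finite depth whose edges are labeled by subsets of $\Ycal$. A class $V$ \emph{shatters} it if instances can be assigned to the internal nodes so that each root-to-leaf path, with instances $x_1,x_2,\dots$ and edges $S_1,S_2,\dots$, has some $h\in V$ with $h(x_i)\in S_i$ for all $i$.

Let $\Ld_k(V)$ be the largest depth of a shattered complete $(k+1)$-ary template in which the edges leaving each node are distinct singletons, with $\Ld_k(\emptyset)=-1$. Then $\Ld_1=\Ld$, and the $\Ld_k$ are the List Littlestone dimensions of \citet{MSTY23}. The dimension $\BL$ uses the edges $\Ycal\setminus\{y\}$ for $y\in\Ycal$. The Sequential Graph dimension \citep{HMRST23} uses pairs of edges $\{y\}$ and $\Ycal\setminus\{y\}$. The Randomized Littlestone dimension \citep{FHMM23} measures unbalanced binary templates by their expected depth.

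\begin{definition}[Tree dimension]\label{def:tree}
Classes $\Hcal\subseteq\Ycal^\Xcal$ and $\Hcal'\subseteq\Ycal^{\Xcal'}$ are \emph{tree equivalent} if there is a relation $\sim$ between their subsets such that $\Hcal\sim\Hcal'$, and $V\sim V'$ implies:
\begin{enumerate}
\item $|V|=|V'|$;
\item for every $x\in\Xcal$ there is $x'\in\Xcal'$ with $V[x\in S]\sim V'[x'\in S]$ for all $S\subseteq\Ycal$;
\item for every $x'\in\Xcal'$ there is $x\in\Xcal$ with the same property.
\end{enumerate}
A \emph{tree dimension} is any function of a class that takes equal values on tree equivalent classes.
\end{definition}

If $V\sim V'$, then $V$ and $V'$ shatter the same templates: match the instance at the root and apply induction to the subtrees. Hence all the parameters above are tree dimensions. The same induction covers any quantity computed backwards over version spaces, in which an instance enters only through the sets $V[x\in S]$.

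\begin{lemma}\label{lem:lists}
For every $k\ge1$, we have $k\Ld_k(\Hcal)\le2\Mb(\Hcal)$. In particular, $\Ld(\Hcal)\le2\Mb(\Hcal)$ and $C_\Hcal-1\le2\Mb(\Hcal)$.
\end{lemma}

\begin{proof}
We use the guessing argument of \citet{DH13}. Follow a uniformly random path in a shattered $(k+1)$-ary template, repeating each example $k$ times. At a given node, the learner's $r$th guess is right with probability at most $r/(k+1)$. It therefore makes at least $k/2$ expected mistakes per node.
\end{proof}

\section{Small Natarajan Dimension Reduces Agnostic to Realizable Learning}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. We may assume $|\Hcal|\ge2$ and $\Mb(\Hcal)<\infty$. Abbreviate $N=\Nd(\Hcal)$, $L=\Ld(\Hcal)$, $C=C_\Hcal$ and $W=2\Mb(\Hcal)$.

The proof has three steps. We first show that it suffices to collect a small fraction of the advantage of the best hypothesis over a given baseline. We then cut the stream into windows, and show that a window can be exploited cheaply if we know a short list containing the labels of a hypothesis that does well there. Finally we learn such lists, by occasionally examining a window with a longer list. The Natarajan dimension ensures that the examined windows are representative for all hypotheses at once.

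\subsection{Improving on a Baseline is Enough}

Suppose that the stream also contains a \emph{baseline} label $b_t$, revealed together with $x_t$. We allow $y_t=\bot$, meaning that no label is correct. The \emph{advantage} of a label sequence $e$ on a set $I$ of rounds is
\[
\adv_I(e)=\sum_{t\in I}\big(\one\{e_t=y_t\}-\one\{b_t=y_t\}\big).
\]
We omit $I$ when it is the whole stream, and we identify $h$ with the sequence $(h(x_t))_t$. A bandit learner is an \emph{$(\alpha,E)$-improver} for horizon $n$ if, on every fixed stream of length $n$ and for every $h\in\Hcal$,
\[
\E\adv(\hat y)\ge\alpha\max\{0,\adv(h)\}-E.
\]

\begin{lemma}\label{lem:boost}
Let $0<\alpha\le1$. Suppose there is an $(\alpha,a\sqrt n+c)$-improver for every horizon $n\le T$ that is a power of two. Then, with $m=\lceil4\alpha^{-1}\ln T\rceil$,
\[
R_T(\Hcal)\le\frac2\alpha\Big(1+4a\sqrt{mT}+cm(1+\log_2T)\Big).
\]
\end{lemma}

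\begin{proof}
Run the improvers for horizons $1,2,4,\dots$ in succession. An unfinished run can be padded with rounds in which $y_t=\bot$. On any stream of length $s\le T$, the resulting learner therefore has $\E\adv(\hat y)\ge\alpha\adv(h)-4a\sqrt s-c'$, where $c'=c(1+\log_2T)$.

Take $m$ copies of this learner with independent random seeds. Let $\beta_i=\beta_0(1+\alpha/2)^i$ with $\sum_{i=1}^m\beta_i=1$, so that $\beta_0\le1/T$. Each round is independently assigned an owner, which is copy $i$ with probability $\beta_i$. In round $t$, let $b^0_t$ be a fixed label. For $i=1,\dots,m$, let $b^i_t$ be the label that copy $i$ would predict if its next input were $(x_t,b^{i-1}_t)$. We predict the owner's label, and only the owner records the round and its feedback.

Fix $h$ and put $D_i=\E\sum_t(\one\{h(x_t)=y_t\}-\one\{b^i_t=y_t\})$. Given the owners and the seeds of the lower copies, copy $i$ faces a fixed stream, so its guarantee applies to the rounds it owns. The labels $b^{i-1}_t$ and $b^i_t$ are independent of the owner of round $t$. Taking expectations and using Jensen's inequality,
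\[
\beta_iD_i\le(1-\alpha)\beta_iD_{i-1}+4a\sqrt{\beta_iT}+c'
=\lambda\,\beta_{i-1}D_{i-1}+4a\sqrt{\beta_iT}+c',
\]
where $\lambda=(1-\alpha)(1+\alpha/2)\in[0,1-\alpha/2]$. Our regret to $h$ is $\sum_{i\ge1}\beta_iD_i$. Unrolling the recursion, with $\beta_0D_0\le1$ and $\sum_i\sqrt{\beta_i}\le\sqrt m$, gives the bound.
\end{proof}

\subsection{Exploiting and Probing a Window}

We now build an improver for a horizon $T\ge\max\{C,4\}$ that is a power of two. Set
\[
\Gamma=T^{3N},\qquad\Lambda=20N\ln T,\qquad\xi=\frac1{160\log_2T},\qquad q=\Big\lceil\frac{2\Lambda}{\xi^2}\Big\rceil=O(N\log^3T).
\]
By Lemma~\ref{lem:nat}, $\Hcal$ realizes at most $\Gamma$ labelings of the stream. A pair $(J,A)$ of powers of two is \emph{admissible} if
\[
\max\big\{qC,\ q\sqrt J,\ \sqrt{T/W}\big\}\le A\le J\le T.
\]
Fix an admissible pair and cut the rounds into consecutive \emph{windows} of length $J$. We look for windows in which a hypothesis gains about $A$ over the baseline. The exploration rate is $\gamma=10\Lambda/(\xi A)$, and it satisfies
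\begin{equation}\label{eq:gamma}
32\gamma A\le q,\qquad C\gamma\le\tfrac1{32},\qquad\gamma\sqrt J\le\tfrac1{32},\qquad\gamma J\ge\Lambda,\qquad\gamma\ge1/T.
\end{equation}

We use the list version of the Standard Optimal Algorithm \citep{Lit88,MSTY23}. For nonempty $V\subseteq\Hcal$ let
\[
\operatorname{list}_k(V,x)=\{y:\Ld_k(V[x\in\{y\}])=\Ld_k(V)\}.
\]
This set has at most $k$ elements, since otherwise $V$ would shatter a deeper template. For $h\in\Hcal$, start from $V^k_1(h)=\Hcal$. Round $t$ is a \emph{$k$-mistake of $h$} if $h(x_t)\notin\operatorname{list}_k(V^k_t(h),x_t)$. In that case set $V^k_{t+1}(h)=V^k_t(h)[x_t\in\{h(x_t)\}]$, and otherwise leave the set unchanged. Each $k$-mistake lowers $\Ld_k$, so by Lemma~\ref{lem:lists} there are at most $\Ld_k(\Hcal)\le W/k$ of them. These notions do not involve the true labels.

A sequence of lists $S=(S_t)$ \emph{covers} $h$ on a set of rounds if $h(x_t)\in S_t$ in each of them. The set $V^k_t(h)$ depends only on $h(x_1),\dots,h(x_{t-1})$, so it takes at most $\Gamma$ values as $h$ varies. Freezing these values at the start of a window has two consequences.
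\begin{itemize}
\item Call $h$ \emph{stable} in a window if it has no $1$-mistake there. At the start of a window the learner can name at most $\Gamma$ \emph{experts} such that every stable hypothesis agrees with one of them throughout the window. An expert whose list is empty recommends $b_t$.
\item For each $k$ there are $\Gamma T$ sequences of lists of size at most $k$, called \emph{$k$-slots}, with the following property. If $h$ has no $k$-mistake in an interval of windows, then one slot covers $h$ on that interval. Indeed, let slot $(w,r)$ use the $r$th set frozen at the start of window $w$. Its lists are empty before that window, or if there is no such set. The learner can compute all slots online.
\end{itemize}
For a window $w$, let $\peak_w(h)$ be the maximum of $\adv_I(h)$ over intervals $I\subseteq w$. In the next two lemmas, $S_t\subseteq\Hcal(x_t)$ are fixed lists of size at most $k$, revealed online during $w$.

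\begin{lemma}\label{lem:exploit}
There is a procedure \textsc{Exploit}$(S)$ whose expected advantage on $w$ is at least $-2k\gamma J$. It is at least $A/4-2k\gamma J$ if $S$ covers, on $w$, a stable $h$ with $\peak_w(h)\ge A/2$.
\end{lemma}

\begin{proof}
For each expert $e$ and interval $I\subseteq w$, form the expert that recommends $e_t$ when $t\in I$ and $e_t\in S_t$, and $b_t$ otherwise. Run EXP4 with rate $\gamma$ on these experts and the baseline. Give the baseline prior mass $1/(1+\gamma^2)$ and split the rest equally, so that every other expert has mass at least $\gamma^2/(2\Gamma J^2)\ge e^{-\Lambda}$. At most $k+1\le2k$ labels are recommended per round. By \eqref{eq:exp4}, the regret is at most $\gamma+k\gamma J$ to the baseline and at most $\Lambda/\gamma+k\gamma J\le A/4+k\gamma J$ to any other expert.
\end{proof}

The second procedure tests all hypotheses at the same price. It is the one place where we use that each round has at most one correct label. Its proof is in Appendix~\ref{app:probe}.

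\begin{lemma}\label{lem:probe}
Let $k\ge q$ and $A/2\le A'\le A$. There is a procedure \textsc{Probe}$(S,A')$ whose expected advantage on $w$ is at least $-3k\gamma J$, and which ends by accepting some of the stable hypotheses. With probability at least $1-T^{-10}$:
\begin{itemize}
\item[(i)] every stable $h$ that is covered by $S$ on $w$ and has $\peak_w(h)\ge A'$ is accepted;
\item[(ii)] every accepted $h$ has $\peak_w(h)\ge A'-2\xi A$.
\end{itemize}
\end{lemma}

\subsection{Learning Short Lists}

Let $G_{J,A}(h)$ be the number of windows in which $h$ is stable and has peak at least $A$.

\begin{lemma}\label{lem:scale}
For every admissible $(J,A)$ there is a learner such that, on every stream and for every $h\in\Hcal$,
\[
\E\adv(\hat y)\ge\tfrac1{64}A\,G_{J,A}(h)-q^2\sqrt{WT}\log_2T.
\]
\end{lemma}

We first describe the learner. Put $k_0=\lceil qA\sqrt{W/T}\rceil\le2qA\sqrt{W/T}$, and let $\ell\ge0$ be the least integer with $k_0q^\ell\ge C$. Then $\ell\le\log_2T$. For $0\le i\le\ell$ define
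\[
k_i=k_0q^i,\qquad\mu_i=q^{i+2},\qquad A_i=\big(1-2\xi(\ell-i)\big)A,\qquad\rho_i=\Big(\frac{1+\xi}{1-\xi}\Big)^{\ell-i}.
\]
Since $\xi\ell\le1/160$, we have $A_i\ge A/2$ and $\rho_i/(1-\xi)\le2$. Also $\xi\mu_0\ge2$.

The learner maintains list sequences $S^\ell,\dots,S^0$, where $S^i$ has size at most $k_i$. The top one is $S^\ell_t=\Hcal(x_t)$. For $1\le i\le\ell$, \emph{selector $i$} chooses $S^{i-1}$ among the $k_{i-1}$-slots, using the probes made with $S^i$.

A slot is worth choosing only if it covers a hypothesis that both does well and can be followed with still shorter lists. We charge for the second requirement as follows. For an interval $I$ of windows, let $m_j(h,I)$ be the number of $k_j$-mistakes of $h$ in $I$, and put
\[
P_i(h,I)=\sum_{j=0}^{i-1}\mu_{j+1}\,m_j(h,I).
\]
Let $\operatorname{acc}_i(h,I)$ be the number of windows of $I$ in which a level-$i$ probe was run and accepted $h$. Selector $i$ uses the estimated score
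\[
\widehat{\score}_i(h,I)=\frac{\rho_i\,q^i}{1-\xi}\operatorname{acc}_i(h,I)-P_{i-1}(h,I).
\]
At the end of window $w$, it gives slot $v$ the reward $r_w(v)=1$ if there is a \emph{witness} $(h,I)$ such that
\begin{itemize}
\item $I$ ends at $w$ and starts after the last window, if any, in which $v$ was rewarded;
\item $v$ covers $h$ on $I$, and $\widehat{\score}_i(h,I)\ge(1+\xi)\mu_{i-1}$.
\end{itemize}
Otherwise $r_w(v)=0$. Starting from the uniform distribution $p_1$, it applies the fixed-share update \citep{HW98}
\begin{equation}\label{eq:share}
p_{w+1}(v)=\Big(1-\frac1T\Big)\frac{p_w(v)(1+\xi r_w(v))}{1+\xi\langle p_w,r_w\rangle}+\frac1{\Gamma T^2}.
\end{equation}
It holds a slot $v_w\sim p_w$ during window $w$. In order to switch rarely, as in \citet{GVW10}, it moves from $v_w$ to $v_{w+1}$ by a maximal coupling of $p_w$ and $p_{w+1}$. All selectors and all calls to the two procedures use independent coins.

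\begin{algorithm}[ht]
\caption{Learner for the pair $(J,A)$}\label{alg:scale}
\For{each window $w$}{
For $i=1,\dots,\ell$, let $S^{i-1}$ be the slot held by selector $i$\;
Draw $Z_w$, equal to $i\in[\ell]$ with probability $q^{-i}$ and to $0$ otherwise\;
\eIf{$Z_w=0$}{Run \textsc{Exploit}$(S^0)$\;}{Run the level-$Z_w$ probe \textsc{Probe}$(S^{Z_w},A_{Z_w})$\;}
Each selector computes its rewards, applies \eqref{eq:share} and picks its next slot\;
}
\end{algorithm}

For the analysis, let $\bar a^i_w(h)$ indicate that $h$ is stable in $w$ with $\peak_w(h)\ge A_i$. Let $a^i_w(h)$ indicate that, in addition, $S^i$ covers $h$ on $w$. Define the true score
\[
\score_i(h,I)=\rho_i\sum_{w\in I}a^i_w(h)-P_i(h,I).
\]
Let $n_i$ be the largest number of disjoint intervals $I$ with $\max_h\score_i(h,I)\ge\mu_i$. The hypothesis may differ from one interval to the next. The following lemma says that little is lost in passing to shorter lists.

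\begin{lemma}\label{lem:level}
For $1\le i\le\ell$, we have $\E[\mu_{i-1}n_{i-1}]\ge(1-7\xi)\,\E[\mu_in_i]-3\mu_{i-1}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{i-1}$ and $\sigma(h,I)=\rho_i\sum_{w\in I}a^i_w(h)-P_{i-1}(h,I)$.

\emph{The estimates are accurate.} Both $a^i_w(h)$ and $\bar a^{i-1}_w(h)$ are determined before $Z_w$ is drawn. For each of the at most $\Gamma T^2$ pairs of a labeling and an interval, apply \eqref{eq:mart} to $-\xi a^i_w(h)\one\{Z_w=i\}$ and to $\xi\bar a^{i-1}_w(h)\one\{Z_w=i\}$. Let $\mathcal G$ be the event that all these bounds hold and all level-$i$ probes succeed. It has probability at least $1-T^{-2}$, and on it
\[
(1-\xi)\sum_{w\in I}a^i_w(h)-\frac{\Lambda q^i}\xi\le q^i\operatorname{acc}_i(h,I)\le(1+\xi)\sum_{w\in I}\bar a^{i-1}_w(h)+\frac{\Lambda q^i}\xi .
\]
Since $2\Lambda q^i/\xi\le\xi\mu$, it follows that
\begin{equation}\label{eq:est}
\sigma(h,I)-\xi\mu\le\widehat{\score}_i(h,I)\le\rho_{i-1}\sum_{w\in I}\bar a^{i-1}_w(h)-P_{i-1}(h,I)+\xi\mu .
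\end{equation}
Condition on all $Z_w$, the coins of all probes, and the coins of the selectors above $i$. This fixes $S^i$, $n_i$, whether $\mathcal G$ holds, and the sequences $r_w,p_w$ of selector $i$. It does not affect the coins of selector $i$. Assume that $\mathcal G$ holds, and put $F=\sum_w\langle p_w,r_w\rangle$.

\emph{Rewards give intervals of high score at level $i-1$.} By \eqref{eq:share}, the selector switches after window $w$ with probability at most $\xi\langle p_w,r_w\rangle+1/T$. The expected number of maximal stretches during which it holds one slot is thus at most $\xi F+2$. The expected total reward of the held slots is $F$. Within a stretch, every reward but the first has a witness $(h,I)$ inside the stretch, and these intervals are disjoint. On such an interval $S^{i-1}$ covers $h$, so $a^{i-1}_w(h)=\bar a^{i-1}_w(h)$, and \eqref{eq:est} gives $\score_{i-1}(h,I)\ge\mu$. Hence the conditional expectation of $n_{i-1}$ is at least $(1-\xi)F-2$.

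\emph{Intervals of high score at level $i$ give rewards.} Iterate \eqref{eq:share} over an interval $I'$, using $1/(\Gamma T^2)\le p_w(v)\le1$ and $(1-1/T)^T\ge1/4$. Taking logarithms gives, for every slot $v$,
\begin{equation}\label{eq:interval}
\sum_{w\in I'}\langle p_w,r_w\rangle\ge(1-\xi)\sum_{w\in I'}r_w(v)-\Lambda/\xi .
\end{equation}
Suppose that $\score_i(h,I)\ge\mu_i$ and let $s=m_{i-1}(h,I)$. Then $\sigma(h,I)\ge(s+1)\mu_i$. The function $\sigma(h,\cdot)$ is additive over windows, and one window contributes at most $2$. Delete the windows of $I$ that contain a $k_{i-1}$-mistake of $h$. At most $s+1$ intervals $I'$ remain, and their values $\sigma(h,I')$ sum to at least $(s+1)(\mu_i-2)$.

On each $I'$, some slot $v$ covers $h$. Scan $I'$ from the left, closing a piece whenever its $\sigma$-value reaches $(1+2\xi)\mu$. Every piece, including the unfinished one, has value at most $(1+3\xi)\mu$, so at least $(1-3\xi)\sigma(h,I')/\mu-1$ pieces are closed. Each closed piece contains a reward of $v$: if there is none before its last window, then by \eqref{eq:est} the piece itself provides a witness. By \eqref{eq:interval} and $2\Lambda/\xi\le\xi q$,
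\[
\mu\sum_{w\in I'}\langle p_w,r_w\rangle\ge(1-4\xi)\,\sigma(h,I')-\xi\mu_i .
\]
This also holds trivially when $\sigma(h,I')<0$. Summing over $I'$ gives $\mu\sum_{w\in I}\langle p_w,r_w\rangle\ge(1-6\xi)\mu_i$. Summing over $n_i$ disjoint intervals $I$ gives $\mu F\ge(1-6\xi)\mu_in_i$.

Thus on $\mathcal G$ the conditional expectation of $\mu n_{i-1}$ is at least $(1-7\xi)\mu_in_i-2\mu$. Since always $\mu_in_i\le2T$, the complement of $\mathcal G$ costs at most $2/T\le\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $U$ be the number of windows $w$ in which $a^0_w(h')=1$ for some $h'$. Put $G=G_{J,A}(h)$ and $X=q^3W/k_0$. We claim that $\E U\ge G/8-\ell X$.

If $\ell=0$, then $U\ge G$. Let $\ell\ge1$. Then $k_{\ell-1}\le C-1\le W$, so $\mu_\ell\le X$. Since $h$ has at most $W/k_j$ many $k_j$-mistakes and $S^\ell$ covers $h$ everywhere, its level-$\ell$ score on the whole stream is at least $G-\ell X$. Cutting greedily into pieces of score between $\mu_\ell$ and $2\mu_\ell$ shows that $\mu_\ell n_\ell\ge(G-\ell X)/2-X$. Lemma~\ref{lem:level}, with $(1-7\xi)^\ell\ge1/2$ and $3\sum_{i<\ell}\mu_i\le\mu_\ell$, gives $\E[\mu_0n_0]\ge\mu_\ell n_\ell/2-X$. Finally $U\ge\mu_0n_0/2$, and the claim follows.

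Whether a window counts towards $U$ is determined before $Z_w$ is drawn, and $Z_w=0$ with probability at least $1/2$. Since $q^{-i}k_i=k_0$, Lemmas~\ref{lem:exploit} and~\ref{lem:probe} give
\[
\E\adv(\hat y)\ge\frac A8\,\E U-(2+3\ell)k_0\gamma T .
\]
It remains to note that $AX\le q^2\sqrt{WT}$ and, by \eqref{eq:gamma}, $k_0\gamma T\le q^2\sqrt{WT}/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Our improver draws $(J,A)$ uniformly from $\{1,2,4,\dots,T\}^2$. It runs Algorithm~\ref{alg:scale} if the pair is admissible and follows the baseline otherwise.

Fix $h$ and delete its at most $L$ $1$-mistakes. The remaining rounds split into at most $B=4L\log_2T$ dyadic intervals. Consider one of length $J$ on which $h$ has positive advantage, and let $A$ be the largest power of two not exceeding that advantage. If $(J,A)$ is admissible, the interval is a window counted by $G_{J,A}(h)$. If not, the advantage is at most $2(qC+q\sqrt J+\sqrt{T/W})$. By the Cauchy--Schwarz inequality,
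\[
\max\{0,\adv(h)\}\le2\!\!\sum_{(J,A)\text{ admissible}}\!\!A\,G_{J,A}(h)+L+2\big(qCB+q\sqrt{BT}+B\sqrt{T/W}\big).
\]
Together with Lemma~\ref{lem:scale} and $L\le W$, this shows that we have an $(\alpha,E)$-improver with
\begin{equation}\label{eq:improver}
\alpha=\frac1{128(1+\log_2T)^2},\qquad E=O\big(N^2\sqrt{WT}\log^7T+NCL\log^3T\big).
\end{equation}
For horizons below $\max\{C,4\}$, following the baseline is an improver with $E=O(C)$. For an arbitrary $T\ge2$, we may therefore apply Lemma~\ref{lem:boost} with $\alpha$ as in \eqref{eq:improver}, $a=O(N^2\sqrt W\log^7T)$ and $c=O(NCL\log^3T)$. Then $m=O(\log^3T)$, and the theorem follows.
\end{proof}

\section{No Tree Dimension Characterizes the Regret}\label{sec:lower}

Fix $4\le K\le d$ and let $\Ycal=\{0,1,\dots,K\}$. An instance is a tuple $x=(x^1,\dots,x^K)$ of subsets of $[2^d]$. For $j\in[K]$ and $\theta\in[2^d]$, define
\[
h_{j,\theta}(x)=j\cdot\one\{\theta\in x^j\}.
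\]
The hypotheses with a given $j$ form \emph{group $j$}. For $0\le r\le K$, let $\Hcal_r$ be the restriction of these $K2^d$ hypotheses to the instances in which $x^{r+1},\dots,x^K$ are initial segments of $[2^d]$, possibly empty. Thus every group of $\Hcal_0$ is a class of thresholds, and $\Hcal_K$ is unrestricted.

\begin{lemma}\label{lem:equiv}
The classes $\Hcal_0,\dots,\Hcal_K$ are pairwise tree equivalent. Each has $d\le\Ld\le2d$ and $\Mb\le5d$. Moreover, $\Nd(\Hcal_0)=1$ and $\Nd(\Hcal_r)=d$ for $r\ge1$.
\end{lemma}

\begin{proof}
For a subclass $V$ write $V_j=\{\theta:h_{j,\theta}\in V\}$. Declare $V\sim V'$ when $|V_j|=|V'_j|$ for all $j$. Given $x$, choose initial segments $x'^j$ with $|V'_j\cap x'^j|=|V_j\cap x^j|$. The instance $x'$ is available in every $\Hcal_r$. Group $j$ of $V[x\in S]$ has size $\one\{j\in S\}|V_j\cap x^j|+\one\{0\in S\}|V_j\setminus x^j|$, so $V[x\in S]\sim V'[x'\in S]$. The other direction is symmetric.

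Binary search within a group gives $\Ld\ge d$, and $\Ld\le\log_2(K2^d)\le2d$.

To bound $\Mb$, keep the set $V$ of hypotheses consistent with the feedback. If at least half of $V$ predicts $0$, predict $0$; a mistake then halves $V$. Otherwise predict $0$ with probability $1/2$ and a uniform label in $[K]$ with probability $1/2$. If $y_t=0$, this round halves $V$ with probability at least that of a mistake. If $y_t\ne0$, it reveals the target's group with probability $1/(2K)$. Once the group is known, switch to the halving algorithm on its two labels. The expected number of mistakes is at most $\log_2(K2^d)+2K+d\le5d$.

No hypothesis uses two different nonzero labels. So if $n\ge2$ instances are shattered in Natarajan's sense, all the pairs $Y_i$ equal $\{0,j\}$ for a single $j$, and group $j$ realizes $2^n-1$ nonzero labelings. Thresholds cannot do this, and in any group it forces $n\le d$. An unrestricted group shatters the $d$ instances given by the bits of $\theta-1$.
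\end{proof}

In $\Hcal_K$, the adversary can hide a good hypothesis in one group while the labels of the other groups appear at random. The learner must see about $d/\ln K$ occurrences of a group's label to tell which case it is in.

\begin{lemma}\label{lem:hard}
If $K^3d\le T\le2^{d/8}$, then $R_T(\Hcal_K)\ge Q/600$, where $Q=\sqrt{KdT/\ln K}$.
\end{lemma}

\begin{proof}
The assumptions force $d\ge100$. Let $m=\lceil\sqrt{T\ln K/(K^3d)}\rceil$ and $n=\lfloor T/m\rfloor$. Then
\begin{equation}\label{eq:mn}
mK^2d/\ln K\ge Q,\qquad n/K\ge Q/4\ge d.
\end{equation}
Split the rounds into $m$ phases of length at least $n$. Choose disjoint sets $\Theta_1,\dots,\Theta_m\subset[2^d]$ of size $\lceil2^{d/2}\rceil$, leaving at least one index unused. In each round $t$ of phase $s$, each set $x^j_t$ contains each element of $\Theta_s$ independently with probability $1/K$, and nothing else.

Under the \emph{null} distribution $\mathbb P_0$, the labels are independent of the instances and of each other. The label is $0$ with probability $1/3$ and each $j\in[K]$ with probability $2/(3K)$. For $\theta\in\Theta_s$, the distribution \emph{planted at $(s,j,\theta)$} differs only in phase $s$. There, with $u=\one\{\theta\in x^j_t\}$, the label is
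\[
0\ \text{ w.p. }\tfrac13,\qquad j\ \text{ w.p. }\tfrac23u,\qquad\text{each }j'\in[K]\setminus\{j\}\ \text{ w.p. }\tfrac{2(1-u)}{3(K-1)}.
\]
Averaging over $u\sim\mathrm{Bernoulli}(1/K)$ gives the null probabilities.

Suppose that some learner has regret at most $R=Q/600$ on every stream. Under $\mathbb P_0$ a hypothesis with an unused index always predicts $0$, and each nonzero prediction loses at least $1/6$ against it in expectation. The learner therefore makes at most $6R$ nonzero predictions in expectation.

\emph{Some group is barely explored in some phase.} A transcript $\tau$ lists the predictions and feedback bits of all rounds. Fix $\tau$, $s$ and $j$. For $t$ in phase $s$, let $\lambda_t(u)$ be the ratio of the planted to the null probability of the recorded feedback, given the recorded prediction and $u$. Then $\E_u\lambda_t(u)=1$. Put $I_{s,j}(\tau)=\sum_t\ln\E_u\lambda_t(u)^2$, a sum of nonnegative terms. A prediction of $0$ contributes nothing. For the other predictions, direct computation gives the following values and bounds for $\E_u\lambda_t(u)^2$:
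\[
\begin{array}{c|cc}
&\text{right}&\text{wrong}\\\hline
\hat y_t=j&K&\le1+\frac{0.64}K\\[2pt]
\hat y_t\notin\{0,j\}&\frac K{K-1}&\le1+\frac{0.64}{K^2(K-1)}
\end{array}
\]
Thus a nonzero prediction adds at most $1+\ln K$ to $\sum_{s,j}I_{s,j}$ when right, and at most $1/K$ when wrong. Under $\mathbb P_0$ it adds at most $3(\ln K)/K$ in expectation. By \eqref{eq:mn}, some pair $(s,j)$ has $\E_0I_{s,j}\le18R\ln K/(mK^2)\le d/32$. Fix this pair. The event $\mathcal E=\{I_{s,j}\le d/8\}$ has $\mathbb P_0(\mathcal E)\ge3/4$.

\emph{Planting there goes unnoticed.} Let $\mathbb P_1$ be the distribution planted at $(s,j,\theta)$ for a uniform $\theta\in\Theta_s$. The likelihood ratio of the instances and the transcript is
\[
Z(x_{1:T},\tau)=\frac1{|\Theta_s|}\sum_{\theta\in\Theta_s}\ \prod_{t\text{ in phase }s}\lambda_t\big(\one\{\theta\in x^j_t\}\big).
\]
For a \emph{fixed} $\tau\in\mathcal E$ and random instances, the summands are independent and nonnegative, with mean $1$ and second moment at most $e^{d/8}$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, a Chernoff bound gives
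\[
\Pr[Z<1/2]\le\exp\big(-|\Theta_s|e^{-d/8}/8\big)\le\exp(-2\cdot2^{d/4}).
\]
There are at most $(2K+2)^T\le\exp(2^{d/4})$ transcripts. So with probability at least $3/4$ over the instances, $Z\ge1/2$ for all $\tau\in\mathcal E$ simultaneously. Hence $\mathbb P_1(\mathcal E)\ge\frac12(\frac34-\frac14)=\frac14$.

\emph{The learner then has large regret.} Under $\mathbb P_1$, the planted hypothesis predicts a most likely label in every round. When $u=1$, any other prediction loses at least $1/3$. The expected regret is therefore at least half the expected number of rounds of phase $s$ with $y_t=j\ne\hat y_t$. The number of rounds of this phase with $y_t=j$ is binomial with mean at least $2n/(3K)$. It is below $n/(3K)$ with probability at most $e^{-d/12}\le1/8$. On $\mathcal E$, the learner is right in at most $d/(8\ln K)\le n/(8K)$ of these rounds. The expected regret is thus at least $\frac12\cdot\frac18\cdot\frac n{5K}\ge Q/320>R$, a contradiction.
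\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Take $\Hcal_{\rm hard}=\Hcal_K$ and apply Lemmas~\ref{lem:equiv} and~\ref{lem:hard}. For $\Hcal_{\rm easy}=\Hcal_0$, Theorem~\ref{thm:upper} gives regret $O((\sqrt{dT}+Kd)\log^{11}T)$, and $Kd\le\sqrt{dT}$.

For $\Hcal_{\rm easy}=\Hcal_1$, groups $2,\dots,K$ form a class of Natarajan dimension $1$, which has the improvers \eqref{eq:improver}. By \eqref{eq:exp4} with $r=3$, EXP4 on group $1$ and the baseline is a $(1,O(\sqrt{dn}))$-improver for group $1$ at horizon $n$. Choosing between the two by a fair coin gives an improver for $\Hcal_1$ with $\alpha$ halved. Lemma~\ref{lem:boost} gives the same regret bound as before.
\end{proof}

Theorem~\ref{thm:nodim} needs a bound for $\Hcal_0$ that holds for arbitrary rewards and loses no logarithms in its leading term. It is needed only when $T$ is comparable to $K^3d$, and there a much simpler learner suffices.

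\begin{lemma}\label{lem:rewards}
With arbitrary rewards in $[0,1]$, the optimal regret for $\Hcal_0$ is $O(\sqrt{dT}+T^{6/7}\sqrt{K\log T})$.
\end{lemma}

\begin{proof}
We may assume that $T$ is large and $K\ln T\le T^{2/7}$. Let $G_t(h)$ be the total reward of $h$ in the first $t$ rounds. Put $\eta=\sqrt{d/T}$ and
\[
\Phi_j(t)=\frac1\eta\ln\sum_\theta e^{\eta G_t(h_{j,\theta})}.
\]
In each round, with probability $\varepsilon=T^{-1/7}$, explore a uniformly random label. Let $\hat G_t(h)$ be the importance-weighted estimate of $G_t(h)$ from these rounds alone, and define $\hat\Phi_j$ from $\hat G$. The class $\Hcal_0$ realizes at most $K(T+1)$ labelings of the stream. So by \eqref{eq:mart}, with probability at least $1-1/T$,
\[
|\hat G_t(h)-G_t(h)|\le\delta=O\big(\sqrt{KT\log T/\varepsilon}\big)\qquad\text{for all $t$ and $h$}.
\]
Condition on exploration rounds and labels for which this holds. Then also $|\hat\Phi_j-\Phi_j|\le\delta$.

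Cut the rounds into $B=\lceil T^{2/7}\rceil$ blocks of length at most $n=\lceil T/B\rceil$. Choose a group for each block by exponential weights, where the reward of group $j$ for a block is the increment of $\hat\Phi_j$, clipped to $[0,n]$. This reward is within $2\delta$ of the increment of $\Phi_j$. The expected sum of the true increments of the chosen groups is therefore at least
\[
\max_j\big(\Phi_j(T)-\Phi_j(0)\big)-4B\delta-O\big(n\sqrt{B\ln K}\big).
\]
On the non-exploration rounds of a block $(s,t]$, run EXP4 with rate $\eta$ on the chosen group $j$, from the prior $\nu(\theta)\propto e^{\eta\hat G_s(h_{j,\theta})}$. Optimize \eqref{eq:exp4} over $\nu'$, with $r=2$. Up to the number of exploration rounds in the block, the expected reward is at least
\[
\frac1\eta\ln\sum_\theta\nu(\theta)e^{\eta(G_t(h_{j,\theta})-G_s(h_{j,\theta}))}-\eta(t-s)\ \ge\ \Phi_j(t)-\Phi_j(s)-2\delta-\eta(t-s).
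\]
Finally, $\Phi_j(0)\le d/\eta$ and $\max_j\Phi_j(T)\ge\max_hG_T(h)$. The regret is thus $O(d/\eta+\eta T+\varepsilon T+B\delta+T\sqrt{\ln K/B})$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodim}]
Take $K=C-1$ and $d=\lfloor T/K^3\rfloor$. Then $K\le d$ and $K^3d\le T\le2^{d/8}$. Since $K\le T^{1/15}$, we have $T^{6/7}\sqrt{K\log T}=O(T/K^{3/2})=O(\sqrt{dT})$. Lemma~\ref{lem:rewards} gives $R_T(\Hcal_0)=O(\sqrt{dT})$, and Lemma~\ref{lem:hard} gives $R_T(\Hcal_K)=\Omega(\sqrt{KdT/\ln K})$. The first bound allows arbitrary rewards and the second uses one correct label per round, so both hold in all three models. By Lemma~\ref{lem:equiv},
\[
R_T(\Hcal_K)\le\kappa D(\Hcal_K)=\kappa D(\Hcal_0)\le\kappa R_T(\Hcal_0).\qedhere
\]
\end{proof}

\section{Discussion and Open Questions}

We have shown that the $\tilde O(\sqrt{C_\Hcal})$ gap in the known bounds on bandit regret cannot be closed by any tree dimension. We have also shown that the realizable mistake bound does bound the regret at the usual square-root rate when the Natarajan dimension is small.

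We do not give a formula for $R_T(\Hcal)$ that is valid for every class. Theorem~\ref{thm:nodim} says that such a formula must look beyond version spaces. The proof of Lemma~\ref{lem:hard} suggests that it should measure the cost of \emph{testing} whether part of the class contains a good hypothesis. Is there a natural parameter of this kind? For classes of bounded Natarajan dimension, does some tree dimension characterize the regret? It cannot be a function of $\Mb(\Hcal)$ and $T$ alone, because the class of $C$ constant functions has $\Mb=\Theta(C)$ but regret $\tilde O(C+\sqrt T)$ \citep{ECKMM24a}.

The best exponent of $\Nd(\Hcal)$ in Theorem~\ref{thm:upper} lies between $1/2$ and $2$, and we do not know whether the additive term is needed. Finally, our learners rely on the stream being fixed in advance, and we make no claim about adaptive adversaries or computational efficiency.

\begin{thebibliography}{99}\small

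\bibitem[Alon et~al.(2021)]{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.

\bibitem[Ashkezari and Ben-David(2026)]{AB26} S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.

\bibitem[Ben-David et~al.(2009)]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem[Ben-David et~al.(2019)]{BHMSY19} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 2019.

\bibitem[Brukhim et~al.(2025)]{BPDS25} N.~Brukhim, A.~Pacchiano, M.~Dud\'ik, and R.~Schapire. On the hardness of bandit learning. \emph{COLT}, 2025.

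\bibitem[Bubeck and Cesa-Bianchi(2012)]{BC12} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 2012.

\bibitem[Daniely and Helbertal(2013)]{DH13} A.~Daniely and T.~Helbertal. The price of bandit information in multiclass online classification. \emph{COLT}, 2013.

\bibitem[Daniely et~al.(2011)]{DSBS11} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{COLT}, 2011.

\bibitem[Erez et~al.(2024a)]{ECKMM24a} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran. The real price of bandit information in multiclass classification. \emph{COLT}, 2024.

\bibitem[Erez et~al.(2024b)]{ECKMM24b} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran. Fast rates for bandit PAC multiclass classification. \emph{NeurIPS}, 2024.

\bibitem[Filmus et~al.(2023)]{FHMM23} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Optimal prediction using expert advice and randomized Littlestone dimension. \emph{COLT}, 2023.

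\bibitem[Filmus et~al.(2024)]{FHMM24} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. \emph{NeurIPS}, 2024.

\bibitem[Geulen et~al.(2010)]{GVW10} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem[Hanneke et~al.(2023)]{HMRST23} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. \emph{COLT}, 2023.

\bibitem[Hanneke et~al.(2026)]{HMMS26} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

\bibitem[Herbster and Warmuth(1998)]{HW98} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.

\bibitem[Kakade et~al.(2008)]{KST08} S.~Kakade, S.~Shalev-Shwartz, and A.~Tewari. Efficient bandit algorithms for online multiclass prediction. \emph{ICML}, 2008.

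\bibitem[Lechner and Ben-David(2024)]{LB24} T.~Lechner and S.~Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. \emph{COLT}, 2024.

\bibitem[Littlestone(1988)]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.

\bibitem[Moran et~al.(2023)]{MSTY23} S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. \emph{COLT}, 2023.

\bibitem[Natarajan(1989)]{Nat89} B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 1989.

\bibitem[Peng and Rubinstein(2023)]{PR23} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023.

\bibitem[Peng and Zhang(2023)]{PZ23} B.~Peng and F.~Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.

\bibitem[Raman et~al.(2024)]{RRSMT24} A.~Raman, V.~Raman, U.~Subedi, I.~Mehalel, and A.~Tewari. Multiclass online learnability under bandit feedback. \emph{ALT}, 2024. arXiv:2308.04620.

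\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

The procedure estimates the advantage of every expert from every starting time. It follows an expert more often as the variance of that expert's estimate grows, and it drops the expert once the estimate is large in absolute value.

\paragraph{The procedure.} Number the rounds of the window $1,\dots,J$. A \emph{tracker} is a pair $\tau=(e,s)$ of one of the at most $\Gamma$ experts and a starting round. It has a weight $u_t(\tau)$, initially $\gamma^2/\Gamma$, and an estimate $\hat D_t(\tau)$, initially $0$. Let $U_t$ be the total weight of all trackers at the start of round $t$. The tracker is \emph{active} in round $t\ge s$ if
\[
U_t\le4\gamma^2J,\qquad e_r\in S_r\ \text{ for }s\le r\le t,\qquad|\hat D_r(\tau)|\le2A\ \text{ for }r<t.
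\]
In round $t$, predict each $a\in S_t\setminus\{b_t\}$ with probability
\[
\pi_t(a)=\gamma+\sum_{\text{active }(e,s):\ e_t=a}u_t(e,s),
\]
and predict $b_t$ with the remaining probability $\pi_t(b_t)$. By \eqref{eq:gamma}, $\pi_t(b_t)\ge1-C\gamma-4\gamma^2J\ge1/2$. For an active tracker put
\[
\Delta_t=\frac{\one\{\hat y_t=y_t\}}{\pi_t(\hat y_t)}\big(\one\{e_t=\hat y_t\}-\one\{b_t=\hat y_t\}\big),\qquad
X_t=\frac{\gamma^2}{\pi_t(\hat y_t)^2}\,\one\{e_t=\hat y_t=y_t\ne b_t\}.
\]
For an inactive tracker both are $0$. Update $\hat D_t=\hat D_{t-1}+\Delta_t$ and $u_{t+1}=u_t(1+X_t)$. Weights never decrease, so the active rounds of a tracker, if any, form an interval starting at $s$. At the end, accept every stable hypothesis that agrees throughout the window with an expert having a tracker whose estimate reached $A'-\xi A$.

\paragraph{The weights stay small.} Initially $U_1\le\gamma^2J$. The total weight changes in round $t$ only if $\hat y_t=y_t\ne b_t$, and then it grows by at most $\gamma^2/\pi_t(y_t)\le\gamma$. Because only one label is correct, its expected growth is at most $\gamma^2$. Apply \eqref{eq:mart} to the increments divided by $\gamma$. Except with probability $e^{-\Lambda}$,
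\[
U_{J+1}\le\gamma^2J+2\gamma^2J+\gamma\Lambda\le4\gamma^2J.
\]
On this event the first condition for being active never fails. Moreover, since $0\le X_t\le1$, every tracker has $\sum_tX_t\le2\sum_t\ln(1+X_t)\le2\ln(4\Gamma J)\le2\Lambda$.

\paragraph{The estimates are accurate.} For each tracker, apply \eqref{eq:mart} to $-X_t/2$ and to $\pm\gamma\Delta_t$. These bounds and the previous one all hold except with probability $(1+3\Gamma J)e^{-\Lambda}\le T^{-10}$. Assume that they do. The bound for $-X_t/2$ gives $\sum_t\E_tX_t\le2\sum_tX_t+4\Lambda\le8\Lambda$. Since $\gamma^2\E_t\Delta_t^2\le\E_tX_t+2\gamma^2$, we get $\gamma^2\sum_t\E_t\Delta_t^2\le9\Lambda$. In an active round $\E_t\Delta_t=\adv_{\{t\}}(e)$. The bounds for $\pm\gamma\Delta_t$ therefore give, in every active round $t$,
\begin{equation}\label{eq:track}
\big|\hat D_t(e,s)-\adv_{[s,t]}(e)\big|\le10\Lambda/\gamma=\xi A .
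\end{equation}
This proves (ii). For (i), let $h$ agree with the expert $e$, and let $[s,t]$ be a shortest interval on which $e$ has advantage at least $A'$. By minimality, every proper prefix of it has advantage in $[0,A']$. By \eqref{eq:track} the tracker $(e,s)$ stays active through round $t$, and its estimate is then at least $A'-\xi A$.

\paragraph{The cost is small.} The expected advantage of the procedure is the expectation of
\[
\sum_t\sum_a\pi_t(a)\big(\one\{a=y_t\}-\one\{b_t=y_t\}\big)\ \ge\ -k\gamma J+\sum_{\tau=(e,s)}\ \sum_{t:\ \tau\text{ active}}u_t(\tau)\adv_{\{t\}}(e).
\]
On the event above, \eqref{eq:track} and the stopping rule show that every prefix of a tracker's active interval has advantage at most $2A+\xi A+1\le4A$ in absolute value. Every suffix thus has advantage at least $-8A$. Since $u_t(\tau)$ is nondecreasing, summation by parts bounds the inner sum from below by $-8A\,u_{J+1}(\tau)$. The double sum is then at least $-32A\gamma^2J$, which by \eqref{eq:gamma} is at least $-q\gamma J\ge-k\gamma J$. The failure event costs at most $JT^{-10}\le k\gamma J$. The expected advantage is therefore at least $-3k\gamma J$. \qed

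\end{document}
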